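# A Short Convergence Proof for Weakly Coupled Leader-Follower Network Aggregative Games with Stochastic Communication and Activeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the convergence theorem of Shokri and Kebriaei for projected sub-gradient play in a leader-follower network aggregative game. As in their work, the strategy sets are compact and convex, and the costs are strongly convex, with bounded sub-gradients that are Lipschitz in the other players' strategies. Links and followers are activated with conditional probabilities bounded away from zero, the leader acts at bounded intervals, and the step sizes decrease to zero and are not summable. Suppose that each player's convexity constant exceeds its total coupling constant. We show that, almost surely, replacing a strategy profile by a best response to it shrinks its asymptotic distance from the iterates by a fixed factor. This one inequality yields existence and uniqueness of the equilibrium, and convergence to it almost surely and in mean square. No martingale convergence theorem, matrix estimate or fixed point theorem is used. The coupling condition is weaker than the original one, and the step sizes need not be square summable or comparable between players.

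**Index Terms:** Network aggregative game, leader-follower, asynchronous algorithm, sub-gradient method, asymptotic center.

## I. Introduction

In a network aggregative game (NAG), each agent minimizes a cost that depends on a weighted average of its neighbors' strategies. When links and agents are active only at random times, the agents move at different speeds and act on outdated information. Equilibrium seeking under such random protocols is commonly analyzed with supermartingales, as in the gossip algorithm of [1].

Shokri and Kebriaei [2] studied a NAG with a leader who wakes up from time to time and responds to an average of all the followers. Their main theorem states that projected sub-gradient play converges almost surely to the generalized Nash equilibrium (GNE) if the costs are sufficiently strongly convex. Their proof adds the squared errors of all players and follows this sum from one leader update to the next. The Robbins–Siegmund theorem [3] is applied once to the errors caused by outdated information and once to the sum, after the cross terms have been bounded by a matrix estimate. Existence and uniqueness of the GNE are obtained from [4]. We know of no other proof of the full statement.

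A second line of research measures the largest error among the players. This is the classical approach to asynchronous contractions [5], [6], and it has been applied to best response schemes in games [7], [8]. Those results do not apply directly here, since a sub-gradient step need not even be continuous. The closest work on gradient play is that of Wang, Yi, Zavlanos and Johansson [9], who obtain convergence rates from a weighted maximum of squared errors. Their quasidominance condition is a weighted form of the coupling condition used below. However, their first-order result assumes differentiable costs, current information, a common constant step size, and an update by every agent in every window of fixed length.

In this note, we fix a sample path and assign to each strategy profile its asymptotic distance from the iterates. A scalar recursion for one player at a time shows that a best response reduces this distance by a fixed factor. A profile that minimizes the distance must then be both the limit of the iterates and an equilibrium.

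The ingredients are known. Treating each coordinate separately along a sample path comes from [5], [6], and our estimate (12) is a nonsmooth counterpart of [9, Eq. (17)]. Minimizing the asymptotic distance is Edelstein's asymptotic center method [10]. What we add is their combination for this algorithm. In contrast with [2] and [9], the proof does not group iterations into windows, does not estimate how far a strategy moves while other agents wait, and needs no separate argument for existence or uniqueness. The contributions are the following:

- We give an elementary, self-contained proof of [2, Theorem 1], together with the accompanying statements on mean square convergence and uniqueness. It avoids the matrix estimate of [2], which does not hold in general (Example 1).
- Under Assumptions 1–4 below, the proof requires only $C_n>2L$ and $C_0>L_0$, where $C_n,C_0$ are the convexity constants and $L,L_0$ the coupling constants. These thresholds do not involve the activation probabilities, the leader's waiting time or the ratios of the step sizes.

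Sections II and III describe the game and the algorithm. Section IV proves convergence, Section V gives two examples, and Section VI concludes.

### Notation and Preliminaries

The Euclidean norm is $\|\cdot\|$. For a tuple of vectors $u=(u_i)$, we put $\|u\|_\infty=\max_i\|u_i\|$. The projection onto a non-empty closed convex set $\mathcal S$ is $\Pi_{\mathcal S}$; it is non-expansive. As in [2], $g$ is a sub-gradient of $f:\mathcal S\to\mathbb R$ at $v$ if $f(v')\ge f(v)+g^\top(v'-v)$ for all $v'\in\mathcal S$. Probability and expectation are written $\mathbf P$ and $\mathbf E$.

## II. System Model

The model is that of [2]. Follower $n\in\mathcal N=\{1,\dots,N\}$ chooses $x_n\in\mathcal X_n\subset\mathbb R^{M^F}$, and the leader chooses $y\in\mathcal Y\subset\mathbb R^{M^L}$. These sets are non-empty, compact and convex. A directed graph gives follower $n$ a set of neighbors $\mathcal N_n\subseteq\mathcal N\setminus\{n\}$. The aggregates are

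$$
\sigma_n(x)=\sum_{m\in\mathcal N_n}w_{nm}x_m,\qquad \sigma_0(x)=\sum_{m\in\mathcal N}w_{0m}x_m, \tag{1}
$$

where the weights in each sum are non-negative and add up to one. Follower $n$ has cost $J_n^F(x_n,\sigma_n,y)$ and the leader has cost $J^L(y,\sigma_0)$. Each player uses a fixed choice of sub-gradient with respect to its own strategy, denoted by $d_n(x_n,\sigma_n,y)$ or $d_0(y,\sigma_0)$.

**Assumption 1.** There are constants $C_n,C_0>0$ and $L,L_0\ge0$ such that, for all $n\in\mathcal N$ and all feasible arguments,

$$
\begin{aligned}
\big(d_n(x_n,\sigma,y)-d_n(x_n',\sigma,y)\big)^\top(x_n-x_n')&\ge C_n\|x_n-x_n'\|^2,\\
\big(d_0(y,\sigma)-d_0(y',\sigma)\big)^\top(y-y')&\ge C_0\|y-y'\|^2,
\end{aligned} \tag{2}
$$

$$
\begin{aligned}
\|d_n(x_n,\sigma,y)-d_n(x_n,\sigma',y')\|&\le L\|\sigma-\sigma'\|+L\|y-y'\|,\\
\|d_0(y,\sigma)-d_0(y,\sigma')\|&\le L_0\|\sigma-\sigma'\|.
\end{aligned} \tag{3}
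$$

Moreover, $\|d_n\|$ and $\|d_0\|$ are bounded by a constant $A$.

In [2], the bound on the sub-gradients enters through the constants $A_n$ and $A_0$, in Lemma 2 and in the proof of Theorem 1. It is automatic for sub-gradients of functions that are convex on an open neighborhood of the strategy set: these are bounded on compact sets, and (3) makes the bound uniform in the other arguments. Example 2 shows that it cannot be omitted in general.

We treat the leader as player $0$. Put $x_0=y$, $\mathcal X_0=\mathcal Y$, $\mathcal I=\{0\}\cup\mathcal N$ and $\mathcal X=\prod_{i\in\mathcal I}\mathcal X_i$. For a player's own strategy $v$ and a profile $u\in\mathcal X$, write

$$
\begin{aligned}
J_n(v,u)&=J_n^F(v,\sigma_n(u),u_0), & D_n(v,u)&=d_n(v,\sigma_n(u),u_0),\\
J_0(v,u)&=J^L(v,\sigma_0(u)), & D_0(v,u)&=d_0(v,\sigma_0(u)).
\end{aligned}
$$

Since the aggregates are convex combinations, (3) gives

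$$
\|D_i(v,u)-D_i(v,u')\|\le\theta C_i\|u-u'\|_\infty,\qquad
\theta:=\max\Big\{\frac{L_0}{C_0},\ \max_{n\in\mathcal N}\frac{2L}{C_n}\Big\}. \tag{4}
$$

**Definition 1.** A profile $b\in\mathcal X$ is a *best response* to $u\in\mathcal X$ if $b_i$ minimizes $J_i(\cdot,u)$ over $\mathcal X_i$ for every $i\in\mathcal I$. A *GNE* is a profile that is a best response to itself.

## III. The Leader-Follower Network Game

### A. Communication and Information Structure

*1) Followers.* The binary variable $e_n^k$ equals one when follower $n$ is active at iteration $k$. The binary variable $l_{nm}^k$ equals one when follower $n$ hears from its neighbor $m$. Follower $n$ keeps the most recent value received:

$$
\tilde x_{nm}^{k+1}=(1-l_{nm}^k)\,\tilde x_{nm}^k+l_{nm}^k\,x_m^k,\qquad m\in\mathcal N_n. \tag{5}
$$

Let $\mathcal F^k$ be the $\sigma$-algebra generated by the binary variables of the iterations before $k$.

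**Assumption 2.** There are $\gamma,\delta>0$ such that $\mathbf P\{l_{nm}^k=1\mid\mathcal F^k\}\ge\gamma$ and $\mathbf P\{e_n^k=1\mid\mathcal F^k\}\ge\delta$ for all $k\ge0$, $n\in\mathcal N$ and $m\in\mathcal N_n$.

No independence is assumed, so constrained protocols such as gossip are included.

*2) Leader.* The leader acts at iterations $0=k_0^L<k_1^L<\cdots$. We set $e_0^k=1$ at these iterations and $e_0^k=0$ at all others.

**Assumption 3.** There is $\bar K<\infty$ with $k_{j+1}^L-k_j^L\le\bar K$ for all $j$.

The leader observes the current aggregate when it acts, and the followers know its current strategy. Accordingly, for every pair $(i,j)\in\mathcal I^2$ not covered by (5), put $\tilde x_{ij}^k=x_j^k$. We call $\tilde x_i^k=(\tilde x_{ij}^k)_{j\in\mathcal I}\in\mathcal X$ the *view* of player $i$. Entries on which $D_i$ does not depend are only placeholders.

### B. Decision Making

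**Algorithm 1** (Eqs. (9), (13) and (14) of [2]). Start from any feasible strategies and stored values. For $k=0,1,\dots$, apply (5) and set

$$
x_i^{k+1}=\Pi_{\mathcal X_i}\big(x_i^k-e_i^k\alpha_i^kg_i^k\big),\qquad g_i^k=D_i(x_i^k,\tilde x_i^k),\qquad i\in\mathcal I. \tag{6}
$$

**Assumption 4.** For each $i\in\mathcal I$, the step sizes $\alpha_i^k$ are positive and non-increasing, $\alpha_i^k\to0$, and $\sum_k\alpha_i^k=\infty$.

The step size $\alpha_i^k$ may be deterministic or $\mathcal F^k$-measurable. In the latter case, Assumption 4 is required almost surely.

## IV. Convergence Analysis

We use two standard facts, both proved in the Appendix. The second is a case of the conditional Borel–Cantelli lemma; see [11].

**Lemma 1.** Under Assumption 1, every $u\in\mathcal X$ has a best response, and any best response $b$ satisfies

$$
D_i(v,u)^\top(v-b_i)\ge C_i\|v-b_i\|^2\qquad\text{for all } i\in\mathcal I,\ v\in\mathcal X_i. \tag{7}
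$$

*Proof:* See Appendix A.

**Lemma 2.** Let $\xi_k\in\{0,1\}$ be $\mathcal F^{k+1}$-measurable, with $\mathbf P\{\xi_k=1\mid\mathcal F^k\}\ge p$ for a constant $p>0$. Let $a_k\in[0,1]$ be $\mathcal F^k$-measurable, with $\sum_ka_k=\infty$ almost surely. Then $\sum_ka_k\xi_k=\infty$ almost surely.

*Proof:* See Appendix B.

**Theorem 1.** Let Assumptions 1–4 hold, and suppose that $C_0>L_0$ and $C_n>2L$ for all $n\in\mathcal N$, that is, $\theta<1$. Then the game has exactly one GNE, and the iterates $x^k=(x_i^k)_{i\in\mathcal I}$ of Algorithm 1 converge to it almost surely.

*Proof:* **Step 1: Fixing a sample path.** Almost surely,

$$
\sum_k l_{nm}^k=\infty\quad(n\in\mathcal N,\ m\in\mathcal N_n),\qquad \sum_k e_i^k\alpha_i^k=\infty\quad(i\in\mathcal I). \tag{8}
$$

For links and followers, this follows from Lemma 2 with $a_k=1$ and $a_k=\min\{1,\alpha_n^k\}$, respectively. For the leader, Assumptions 3 and 4 give $\bar K\sum_j\alpha_0^{k_j^L}\ge\sum_k\alpha_0^k=\infty$.

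Fix a path on which (8) and Assumption 4 hold. Define the asymptotic distance

$$
r(u)=\limsup_{k\to\infty}\|x^k-u\|_\infty=\max_{i\in\mathcal I}\,\limsup_{k\to\infty}\|x_i^k-u_i\|,\qquad u\in\mathcal X, \tag{9}
$$

which is finite because $\mathcal X$ is compact. Every link is used infinitely often. Hence, for large $k$, each entry $\tilde x_{ij}^k$ equals $x_j^\tau$ for an index $\tau$ that tends to infinity with $k$. It follows that

$$
\limsup_{k\to\infty}\|\tilde x_i^k-u\|_\infty\le r(u)\qquad\text{for all } i\in\mathcal I,\ u\in\mathcal X. \tag{10}
$$

**Step 2: A best response shrinks $r$.** We claim that

$$
r(b)\le\theta\, r(u)\qquad\text{whenever $b$ is a best response to $u$.} \tag{11}
$$

Fix a player $i$, and put

$$
s_k=\|x_i^k-b_i\|,\qquad \varepsilon_k=\theta\|\tilde x_i^k-u\|_\infty,\qquad t_k=C_ie_i^k\alpha_i^k.
$$

By (4), $\|g_i^k-D_i(x_i^k,u)\|\le C_i\varepsilon_k$. Together with (7), this gives

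$$
(g_i^k)^\top(x_i^k-b_i)\ge C_i(s_k^2-\varepsilon_ks_k)\ge\frac{C_i}{2}\,(s_k^2-\varepsilon_k^2). \tag{12}
$$

The projection in (6) is non-expansive and fixes $b_i$. Expanding the square and using (12), we obtain

$$
s_{k+1}^2\le\|x_i^k-b_i-e_i^k\alpha_i^kg_i^k\|^2\le(1-t_k)\,s_k^2+t_k\Big[\varepsilon_k^2+\frac{A^2\alpha_i^k}{C_i}\Big]. \tag{13}
$$

Take any $c>\theta^2r(u)^2$. By (10) and $\alpha_i^k\to0$, there is $K$ such that, for all $k\ge K$, the bracket is at most $c$ and $t_k\le1$. For these $k$ we have $s_{k+1}^2-c\le(1-t_k)(s_k^2-c)$, and so, by (8),

$$
s_k^2-c\le(s_K^2-c)\prod_{j=K}^{k-1}(1-t_j)\le s_K^2\exp\Big(-\sum_{j=K}^{k-1}t_j\Big)\longrightarrow0 .
$$

Thus $\limsup_ks_k^2\le c$. Since $i$ and $c>\theta^2r(u)^2$ were arbitrary, (11) follows.

**Step 3: Minimizing $r$.** Since $|r(u)-r(u')|\le\|u-u'\|_\infty$, the function $r$ attains its minimum over $\mathcal X$ at some $x^*$. Let $b$ be a best response to $x^*$. Then

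$$
r(x^*)\le r(b)\le\theta\,r(x^*),
$$

so $r(x^*)=r(b)=0$. The iterates therefore converge both to $x^*$ and to $b$. Hence $b=x^*$, and $x^*$ is a GNE.

If $u$ is any GNE, then (11) gives $r(u)\le\theta r(u)$, so $x^k\to u$ and $u=x^*$. The game thus has exactly one GNE, and in particular the limit does not depend on the path fixed in Step 1. ∎

**Proposition 1.** Under the assumptions of Theorem 1, the iterates also converge to the GNE in mean square.

*Proof:* The variables $\sum_i\|x_i^k-x_i^*\|^2$ are bounded by a constant and tend to zero almost surely. By bounded convergence, their expectations tend to zero. ∎

**Remark 1 (The original statement).** Theorem 1 of [2] also assumes $\sum_k(\alpha_i^k)^2<\infty$, which implies $\alpha_i^k\to0$, and $\max_i\alpha_i^k\le\kappa\min_i\alpha_i^k$. With $\bar L=\max\{2L,L_0\}$, its conditions are

$$
C_n>\frac{\kappa}{\delta}\bar L,\qquad C_0>\kappa\bar K\bar L .
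$$

Necessarily $\kappa\ge1$, $\bar K\ge1$ and $\delta\le1$, so these conditions imply $C_n>2L$ and $C_0>L_0$. The results above therefore contain Theorem 1 and Propositions 1 and 2 of [2].

**Remark 2 (Order of the updates).** In the pseudocode of [2], the leader moves first within an iteration, so the followers may use $y^{k+1}$ where (6) uses $y^k$. The proof uses the views only through (10), which such a shift does not affect. Both conventions are covered.

## V. Examples

The following examples concern the comparison with [2]. Neither is used in the proof.

**Example 1 (The matrix estimate).** Between its Eqs. (25) and (26), the proof in [2] infers $v^\top\mathcal Vv\le\bar L\|v\|^2$ from the row sums of

$$
\mathcal V=\begin{bmatrix}L\mathcal W&L\vec 1_N\\ L_0\vec w_0^{\top}&0\end{bmatrix},
$$

where $\mathcal W=[w_{nm}]$, $\vec w_0=(w_{0m})$ and $\vec 1_N$ is the all-ones vector. Row sums bound the spectral radius of $\mathcal V$, but not its quadratic form. Take $N=9$, $L=L_0=1$ and $v=(1,\dots,1,3)^\top$. For any admissible weights, $\mathcal Vv=(4,\dots,4,1)^\top$, so

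$$
v^\top\mathcal Vv=39>36=\bar L\|v\|^2 .
$$

Row sums do control the maximum norm, which is all that (4) uses.

**Example 2 (The bound on the sub-gradients is needed).** Give each follower the cost $x_n^2/2$ on $[-1,1]$, with $d_n=x_n$. Let $\mathcal Y$ be the closed unit disk, let $\bar y=(1/2,0)$, and put

$$
J^L=\tfrac12\|y-\bar y\|^2,\qquad d_0(y)=y-\bar y+\mu(y)\,y,
$$

where $\mu\ge0$ vanishes off the unit circle. Since $\mu(y)y$ is an outward normal to $\mathcal Y$, the vector $d_0(y)$ is a sub-gradient on $\mathcal Y$. Conditions (2) and (3) hold with $C_i=1$ and $L=L_0=0$.

Let all players and links be active at every iteration, with $\alpha_i^k=1/(k+1)$ and $y^0=(0,1)$. We choose $\mu$ inductively. Suppose that $y^k$ lies on the circle, has not been visited before, and is not parallel to $\bar y$. Then

$$
y^{k+1}=\Pi_{\mathcal Y}(\alpha_0^k\bar y-\lambda y^k),\qquad\lambda=\alpha_0^k\big(1+\mu(y^k)\big)-1,
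$$

and $\mu(y^k)$ is still free. Distinct large values of $\lambda$ give distinct points of the circle, none parallel to $\bar y$, so we can make $y^{k+1}$ another unvisited point of this kind. Set $\mu=0$ at all points that are never visited. Then $\|y^k\|=1$ for every $k$, whereas the leader's equilibrium strategy is $\bar y$.

## VI. Conclusion

The convergence theorem of [2] was derived from the single inequality (11), which treats the leader and the followers alike. Under Assumptions 1–4, the conditions $C_n>2L$ and $C_0>L_0$ give a unique GNE and convergence to it, almost surely and in mean square. Randomness was used only to establish (8), so the same argument applies to any schedule of links and updates that satisfies (8). The argument is asymptotic, and no rate of convergence is claimed.

## Appendix

### A. Proof of Lemma 1

Write $f=J_i(\cdot,u)$ and $D=D_i(\cdot,u)$. For all $v,v'\in\mathcal X_i$,

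$$
f(v)-f(v')\le D(v)^\top(v-v')\le A\|v-v'\|.
$$

Hence $f$ is continuous and attains its minimum on $\mathcal X_i$. Let $b_i$ be any minimizer, and put $v_t=b_i+t(v-b_i)$ for $0<t<1$. The sub-gradient inequality at $v_t$ gives

$$
t\,D(v_t)^\top(v-b_i)\ge f(v_t)-f(b_i)\ge0 .
$$

Since $v-v_t=(1-t)(v-b_i)$, this and (2) yield

$$
D(v)^\top(v-b_i)\ge\big(D(v)-D(v_t)\big)^\top(v-b_i)\ge(1-t)\,C_i\|v-b_i\|^2 .
$$

Letting $t\to0$ proves (7). ∎

### B. Proof of Lemma 2

For $a\in[0,1]$ we have $1-\exp(-a)\ge a/2$. Therefore

$$
\mathbf E\{\exp(-a_k\xi_k)\mid\mathcal F^k\}\le1-pa_k/2\le\exp(-pa_k/2).
$$

By successive conditioning, the variables

$$
Z_K=\exp\Big(\frac p2\sum_{k<K}a_k-\sum_{k<K}a_k\xi_k\Big)
$$

satisfy $\mathbf E\{Z_K\}\le1$. By Fatou's lemma, $\liminf_KZ_K<\infty$ almost surely. On the event that $\sum_ka_k=\infty$ and $\sum_ka_k\xi_k<\infty$, we have $Z_K\to\infty$. This event therefore has probability zero. ∎

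## References

[1] J. Koshal, A. Nedić, and U. V. Shanbhag, "Distributed algorithms for aggregative games on graphs," *Operations Research*, vol. 64, no. 3, pp. 680–704, 2016.

[2] M. Shokri and H. Kebriaei, "Leader-follower network aggregative game with stochastic agents' communication and activeness," arXiv:1908.02458, 2019. All numbering and comments in this note refer to the arXiv version.

[3] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. Academic Press, 1971, pp. 233–257.

[4] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave N-person games," *Econometrica*, vol. 33, no. 3, pp. 520–534, 1965.

[5] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[6] J. N. Tsitsiklis, "Asynchronous stochastic approximation and Q-learning," *Machine Learning*, vol. 16, pp. 185–202, 1994.

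[7] T. Başar, "Relaxation techniques and asynchronous algorithms for on-line computation of non-cooperative equilibria," *Journal of Economic Dynamics and Control*, vol. 11, pp. 531–549, 1987.

[8] J. Lei, U. V. Shanbhag, J.-S. Pang, and S. Sen, "On synchronous, asynchronous, and randomized best-response schemes for stochastic Nash games," *Mathematics of Operations Research*, vol. 45, no. 1, pp. 157–190, 2020.

[9] Z. Wang, X. Yi, M. M. Zavlanos, and K. H. Johansson, "First- and zeroth-order learning in asynchronous games," arXiv:2508.09111, 2025.

[10] M. Edelstein, "The construction of an asymptotic center with a fixed-point property," *Bulletin of the American Mathematical Society*, vol. 78, pp. 206–208, 1972.

[11] D. Freedman, "Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product," *Annals of Probability*, vol. 1, no. 6, pp. 910–925, 1973.
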